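# Tractability thresholds for risk-neutral distributionally robust multi-item newsvendor problems with uncertain correlations

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributionally robust multi-item newsvendor problem with known means and covariances is NP-hard. We ask whether it remains hard when each correlation is only known to lie in an interval that extends at least $\tau$ to either side of a nominal correlation matrix. We treat the risk-neutral problem with known means and variances and unrestricted support. For one demand mode and equal overage and underage costs, there is a sharp threshold $\tau^*=0.2105\ldots$. Quadratic decision rules are exact for $\tau\ge\tau^*$, while for every smaller $\tau$ the optimal value is NP-hard to approximate within some constant factor. With two modes, or with unequal costs, the threshold for exact solution moves to 1. The hard instances use intervals of unequal lengths. We also determine the largest factor by which quadratic decision rules can overestimate the optimal mismatch cost. It is $1/\tau$ in general, for $\tau\le1$. For one mode and equal costs it is given by an explicit arcsine series, and improving on it is NP-hard under the unique games conjecture.

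**Mathematics Subject Classification** 90C15 · 90C22 · 68Q17

## 1 Introduction

A retailer who stocks perishable products before observing demand pays for every unit left over and for every unit short. Suppose that the retailer knows only the means and variances of the demands and plans for the worst distribution with these moments. The problem then splits by product and is solved by the formula of Scarf [23]. Information about correlations excludes some of the worst distributions, but it also couples the products.

Hanasusanto, Kuhn, Wallace and Zymler [8] study the coupled problem for demand distributions with several modes. They prove that it is NP-hard even for one mode and unrestricted support, and they approximate it conservatively by quadratic decision rules. Because moments have to be estimated, they also add a second layer of robustness, in which the moment matrix of each mode ranges over a box [8, Sect. 3.1]. Their hardness result concerns boxes of width zero. If the correlations are left entirely free, one is back at Scarf's formula. Somewhere between these extremes the risk-neutral problem must become easy, and in this paper we locate the transition.

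Uncertain moments were studied in general by Delage and Ye [4]. Natarajan and Teo [16] relate the newsvendor problem with known covariances to the Boolean quadric polytope, and Liu et al. [12] develop a lifting-and-splitting framework for its risk-averse version. Padmanabhan et al. [19] obtain tractable moment problems by specifying only some of the correlations. The hardness of realizing prescribed correlations by binary variables goes back to Pitowsky [21]; see Caprara et al. [3] for recent refinements. We are not aware of an earlier result that identifies how much uncertainty in the correlations removes this hardness.

Our tools come from the study of maximum cuts. The number $\tau^*$ is the largest error that the hyperplane rounding of Goemans and Williamson [7] makes in a correlation. The spherical construction of Feige and Schechtman [6], see also O'Donnell and Wu [18], shows that no rounding to signs has a smaller error. These known facts explain why quadratic decision rules cease to be exact at $\tau^*$. They do not show that the problem becomes NP-hard there, nor do they give the size of the gap below $\tau^*$. As $\tau\downarrow0$, our gap tends to the little Grothendieck constant $\sqrt{\pi/2}$, which appears in Nesterov [17] and which Briët et al. [2] proved to be a hardness threshold for an operator norm problem. Our result under the unique games conjecture builds on the reduction of Khot et al. [10].

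All results below concern the optimal mismatch cost of the risk-neutral problem with known means and variances and unrestricted support. An instance has *tolerance* $\tau$ if its intervals extend at least $\tau$ around some correlation matrix. It is *balanced* if the overage and underage costs of each product agree. Our contributions are the following.

- For balanced instances with one mode, quadratic decision rules are exact if $\tau\ge\tau^*$, and the problem is NP-hard for every $\tau<\tau^*$. This does not assume the unique games conjecture. The proof uses a chain of spherical gadgets along which the nominal correlation turns from $+1$ to $-1$, while near-worst-case demands are forced to stay almost equal.
- For balanced instances with two modes, and for general instances with one mode, the problem is NP-hard for every $\tau<1$. Quadratic decision rules are always exact at $\tau=1$. A second mode therefore moves the threshold from $\tau^*$ to 1.
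- We find the worst-case ratio of the quadratic decision rule approximation for every $\tau\in(0,1]$, both for general instances and for balanced instances with one mode. In the latter case it is the best ratio attainable in polynomial time if the unique games conjecture holds and $\mathrm P\ne\mathrm{NP}$.

The hardness proofs leave many correlations unconstrained. If every interval must have half-width exactly $\tau$, the worst-case ratios remain sharp, but we do not prove NP-hardness.

Section 2 describes the model and its approximation. Section 3 determines the approximation ratios, and Sect. 4 analyzes the complexity. The reduction from unique games is given in the appendix.

**Notation** We write $t^+=\max(t,0)$ and set $\operatorname{sgn}(0)=1$. A random variable is *standardized* if it has mean 0 and variance 1. A correlation matrix is a positive semidefinite matrix with unit diagonal. We define

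$$S(\rho)=\frac2\pi\arcsin\rho=\sum_{l\text{ odd}}\kappa_l\rho^l,$$

where $\kappa_l>0$, $\kappa_1=2/\pi$ and $\sum_l\kappa_l=1$. Sums over $l$ run over the odd positive integers. Finally,

$$\tau^*=\max_{0\le\rho\le1}\big(\rho-S(\rho)\big)=0.2105\ldots,$$

and the maximum is attained at $\rho^*=\sqrt{1-4/\pi^2}$.

## 2 Multi-product newsvendor problem with uncertain correlations

Product $i=1,\dots,n$ has unit overage cost $o_i>0$ and unit underage cost $u_i>0$. With $h_i=o_i+u_i$, the mismatch cost of the order $x$ under the demand $\xi$ is

$$C(x,\xi)=\sum_i o_i(x_i-\xi_i)^++u_i(\xi_i-x_i)^+=\sum_i\frac{h_i}2|\xi_i-x_i|+\frac{o_i-u_i}2(x_i-\xi_i).$$

The loss function of [8] equals $C$ minus the profit under perfect foresight. That profit is linear in $\xi$, so its expectation is a known constant.

### 2.1 Distributionally robust model

The demand has $m$ modes with known probabilities $p_j>0$. Let $\mathcal P_j$ be the set of distributions on $\mathbb R^n$ with mean $\mu_j\ge0$, standard deviations $\sigma_{ji}>0$, and correlations between the corresponding entries of two matrices $\underline R_j$ and $\overline R_j$. The problem is

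$$W^*=\min_{x\ge0}W(x),\qquad W(x)=\sum_{j=1}^mp_j\sup_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}\,C(x,\xi).\tag{1}$$

This is the risk-neutral case of the model in [8, Sect. 3.1], with unrestricted supports and with uncertainty only in the mixed second moments.

**Definition 2.1** An instance has *tolerance* $\tau\in(0,1]$ if there are correlation matrices $\hat R_j$ such that $\underline R_j\le\hat R_j-\tau$ and $\overline R_j\ge\hat R_j+\tau$ in all off-diagonal entries. It is *uniform* if these relations are equalities, and *balanced* if $o=u$.

When we construct an instance, all bounds that we do not mention are set to the vacuous values $\pm2$.

### 2.2 Quadratic decision rule approximation

The approximation of [8, Sect. 2.3.2] replaces $(x_i-\xi_i)^+$, in each mode, by a quadratic overestimator in $\xi_i$. Equivalently, it overestimates $|\xi_i-x_i|$. Put

$$r_{ji}(x)=\sqrt{\sigma_{ji}^2+(x_i-\mu_{ji})^2}.$$

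The overestimator $\frac12\big((\xi_i-x_i)^2/r_{ji}+r_{ji}\big)$ has expectation $r_{ji}$. No quadratic does better, because some distribution on the two points $x_i\pm r_{ji}$ has mean $\mu_{ji}$ and variance $\sigma_{ji}^2$. The approximate problem is therefore the sum of Scarf's bounds,

$$U^*=\min_{x\ge0}U(x),\qquad U(x)=\sum_{j}p_j\sum_i\Big(\frac{h_i}2r_{ji}(x)+\frac{o_i-u_i}2(x_i-\mu_{ji})\Big).$$

The function $U\ge W$ is separable, smooth, strictly convex and coercive. We denote its minimizer by $x^\circ$.

**Lemma 2.1** *We have $W^*=U^*$ if and only if every $\mathcal P_j$ contains a distribution under which $|\xi_i-x^\circ_i|=r_{ji}(x^\circ)$ almost surely for all $i$.*

*Proof* Such distributions give $W(x^\circ)=U(x^\circ)$. As $W\le U$, every subgradient of the convex function $W$ at $x^\circ$ then equals $\nabla U(x^\circ)$. Hence $x^\circ$ also minimizes $W$.

Conversely, $W^*=U^*$ implies $W(x^\circ)=U(x^\circ)$. Take a maximizing sequence in $\mathcal P_j$, and round $\xi_i$ to $\xi_i'=x_i^\circ+r_{ji}\operatorname{sgn}(\xi_i-x_i^\circ)$. Then

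$$\mathbb E(\xi_i-\xi'_i)^2=2r_{ji}\big(r_{ji}-\mathbb E|\xi_i-x^\circ_i|\big),\tag{2}$$

which tends to zero. The laws of $\xi'$ live on a fixed finite set, and any of their limit points belongs to $\mathcal P_j$. □

In a balanced instance with one mode, $W$ and $U$ are convex and symmetric about the mean, so it is optimal to order the mean. With $\omega_i=o_i\sigma_{1i}$ we obtain

$$U^*=\sum_i\omega_i,\qquad W^*=\sup\sum_i\omega_i\,\mathbb E|y_i|,\tag{3}$$

where $y$ ranges over the random vectors with standardized entries that satisfy the correlation bounds. The cost is thus a weighted Manhattan norm, as in the hardness proofs of [8].

*Remark 2.1* In the setting of (3), replacing the expectation of $C$ by its conditional value-at-risk at level $\epsilon$ multiplies $W^*$ by $\epsilon^{-1/2}$. For the lower bound, draw $y/\sqrt\epsilon$ with probability $\epsilon$ and 0 otherwise. For the upper bound, let $y'$ have density at most $1/\epsilon$ with respect to a feasible $y$. Then $\epsilon\,\mathbb Ey'y'^\top\preceq\mathbb Eyy^\top$. Giving $\sqrt\epsilon\,y'$ a random sign and adding independent Gaussian noise yields a feasible vector, and neither step lowers the expected cost. The threshold $\tau^*$ therefore also applies to this criterion. The argument does not cover the conditional value-at-risk of the total loss.

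## 3 Approximation quality

### 3.1 General instances

**Theorem 3.1** *Every instance with tolerance $\tau$ satisfies $U(x)\le W(x)/\tau$ for all $x$. The supremum of $U^*/W^*$ over these instances is $1/\tau$, and it is approached by uniform instances with two modes.*

*Proof* In mode $j$, with probability $\tau$, draw the demands independently from their two-point distributions on $x_i\pm r_{ji}$. Otherwise draw a Gaussian vector with the given means and variances and with correlation matrix $\hat R_j$. The mixture has the admissible correlation matrix $(1-\tau)\hat R_j+\tau I$. Since $C\ge0$, we get $W(x)\ge\tau U(x)$.

For sharpness, let $t_i=2^i$, $u_i=4t_i$ and $o_i=o$. Mode 1 has probability $p$, mean 0, unit variances, and all nominal correlations equal to 1. Mode 2 has mean $t$, standard deviations $\sigma$ and nominal matrix $I$. In the limit $\sigma\to0$, the kinks of the cost in mode 2 make $x=t$ the minimizer of $U$ whenever $p$ is small enough. Also $W^*\le W(t)$. Letting first $\sigma$, then $p$, and then $o$ tend to zero, we see that the supremum of $U^*/W^*$ is at least

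$$\frac{\sum_i2t_i\big(\sqrt{1+t_i^2}-t_i\big)}{\sup_{\mathbb P\in\mathcal P_1}\sum_i4t_i\,\mathbb E(\xi_i-t_i)^+}.$$

The numerator is at least $n-1$. For the denominator, let $\bar\xi=\frac1n\sum_i\xi_i$. Then $1-\tau\le\mathbb E\bar\xi^2\le1$, so $\sum_i\mathbb E(\xi_i-\bar\xi)^2\le n\tau$. For $\varepsilon\in(0,1)$,

$$\begin{aligned}\sum_i4t_i(\xi_i-t_i)^+&\le\sum_i4t_i(\bar\xi-\varepsilon t_i)^++\sum_i4t_i\big(\xi_i-\bar\xi-(1-\varepsilon)t_i\big)^+\\&\le\frac{8\bar\xi^2}\varepsilon+\frac{\sum_i(\xi_i-\bar\xi)^2}{1-\varepsilon}.\end{aligned}$$

The last step sums a geometric series and uses $4a(z-a)\le z^2$. Hence the denominator is at most $8/\varepsilon+n\tau/(1-\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$. □

### 3.2 Balanced instances with one mode

For $0<\rho<1$ and $0\le q<1/\rho$, define

$$\psi_\tau(\rho,q)=\big(1-q(\rho-\tau)\big)\sum_{\nu=0}^\infty q^\nu S(\rho^\nu)=\big(1-q(\rho-\tau)\big)\sum_l\frac{\kappa_l}{1-q\rho^l},$$

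and let $\Psi(\tau)=\inf_{\rho,q}\psi_\tau(\rho,q)$. The choice $q=0$ shows that $\Psi(\tau)\le1$.

**Theorem 3.2** *The supremum of $U^*/W^*$ over the balanced instances with one mode and tolerance $\tau$ is $\Psi(\tau)^{-1/2}$, and it is approached by uniform instances. It equals 1 if and only if $\tau\ge\tau^*$, and it tends to $\sqrt{\pi/2}$ as $\tau\downarrow0$.*

We bound $W^*$ from below by applying one scalar function to all entries of a Gaussian vector, in the spirit of Feige and Langberg [5]. The next lemma supplies the squared Hermite coefficients of this function. For a nonnegative sequence $\alpha$, put

$$F(\alpha)=\sum_l\sqrt{\alpha_l\kappa_l},\qquad G(\alpha,\rho)=\sum_l\alpha_l(\rho-\rho^l).$$

Call $\alpha$ *admissible* if $\sum_l\alpha_l=1$ and $G(\alpha,\rho)\le\tau$ for all $\rho\in(0,1)$.

**Lemma 3.1** *The maximum of $F(\alpha)^2$ over the admissible sequences is $\Psi(\tau)$.*

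*Proof* For admissible $\alpha$, the Cauchy–Schwarz inequality gives

$$F(\alpha)^2\le\sum_l\alpha_l(1-q\rho^l)\cdot\sum_l\frac{\kappa_l}{1-q\rho^l}\le\psi_\tau(\rho,q).\tag{4}$$

For the converse, let $\mathcal K$ be the set of all $\alpha\ge0$ with $\sum_l\alpha_l\le1$ and $F(\alpha)^2\ge\Psi(\tau)$. It contains $\kappa$. It is convex and compact in the product topology, because $F$ is concave and its series converges uniformly on $\{\alpha\ge0:\sum_l\alpha_l\le1\}$.

Fix $\rho$. We claim that some $\alpha\in\mathcal K$ satisfies $G(\alpha,\rho)\le\tau$. If $\kappa$ does not, consider the probability vectors $\alpha(q)$ with $\alpha_l(q)$ proportional to $\kappa_l/(1-q\rho^l)^2$. As $q$ increases from 0 to $1/\rho$, they move continuously in $\ell_1$ from $\kappa$ to the unit mass at $l=1$, where $G$ vanishes. Hence $G(\alpha(q),\rho)=\tau$ for some $q$. For this $\alpha(q)$ both relations in (4) are equalities, so $\alpha(q)\in\mathcal K$.

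The function $G$ is linear and lower semicontinuous in $\alpha$, and concave and continuous in $\rho$. Sion's minimax theorem [24] thus gives a single $\alpha\in\mathcal K$ with $G(\alpha,\rho)\le\tau$ for all $\rho$. Adding any missing mass to $\alpha_1$ leaves $G$ unchanged and does not decrease $F$. □

The extremal instances discretize Gaussian space, as in [6, 18]. We set up the construction in a form that will also serve in Sect. 4.

Given $k\in\mathbb N$, partition a hemisphere of the unit sphere in $\mathbb R^k$ into finitely many Borel cells of positive measure and diameter at most $1/k$. For each cell $a$, choose a point $d_a$ in it, let $K_a$ be the cone that it generates, and let $\pi_a$ be the standard Gaussian measure of $K_a\cup-K_a$. Thus $\sum_a\pi_a=1$. For $g\in\pm K_a$, put $d(g)=\pm d_a$. In the same way, identify a vector $y=(y_a)$ with the odd function $y(g)=\pm y_a$.

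A *block* is a random vector $y=(y_a)$ with standardized entries. For random functions we write $\langle y,y'\rangle=\mathbb E\,y(g)y'(g)$, where $g$ is an independent standard Gaussian vector, and $\|\cdot\|$ for the associated norm. For blocks, $\langle y,y'\rangle=\sum_a\pi_a\mathbb Ey_ay_a'$.

Let $g,g'$ be standard Gaussian vectors with cross-covariance $\rho I$. The noise operator $N_\rho$ is defined by $\langle y,N_\rho y'\rangle=\mathbb E\,y(g)y'(g')$. It multiplies the Hermite component of degree $l$ by $\rho^l$. In particular, $N_\rho^\nu=N_{\rho^\nu}$, and $0\preceq N_\rho\preceq\rho I$ on odd functions. By the law of large numbers,

$$d(g)^\top d(g')\to\rho\quad\text{in probability as }k\to\infty.\tag{5}$$

Borell's inequality [1] states that $\langle s,N_\rho s\rangle\le S(\rho)$ for $\rho\in[0,1]$ and every measurable $s:\mathbb R^k\to\{\pm1\}$ with Gaussian mean zero. As $N_\rho\succeq0$, it follows that any two random sign vectors $s=(s_a)$ and $s'=(s'_a)$ satisfy

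$$\langle s,N_\rho s'\rangle\le S(\rho).\tag{6}$$

*Proof of Theorem 3.2* In the orthonormal Hermite basis, $\operatorname{sgn}=\sum_l\pm\sqrt{\kappa_l}H_l$. Take an optimal $\alpha$ from Lemma 3.1, and let $f=\sum_l\pm\sqrt{\alpha_l}H_l$ with the same signs. Draw $z\sim\mathcal N(0,\hat R_1)$ and set $y_i=f(z_i)$. These variables are standardized. A pair with nominal correlation $\rho$ has correlation $\sum_l\alpha_l\rho^l$, which differs from $\rho$ by $G(\alpha,|\rho|)\le\tau$. Moreover, $\mathbb E|y_i|\ge\mathbb E f(z_i)\operatorname{sgn}(z_i)=F(\alpha)$. By (3), $W^*\ge\sqrt{\Psi(\tau)}\,U^*$.

For sharpness, take one product for each cell, with $\omega_a=\pi_a$ and uniform bounds around the correlations $d_a^\top d_b$. Then $U^*=1$. Fix $\rho$ and $q$. Every feasible block $y$ satisfies

$$\langle y,N_\rho y\rangle\ge\mathbb E\,d(g)^\top d(g')-\tau=\rho-\tau-o(1)$$

by (5). Let $s_a=\operatorname{sgn}(y_a)$. The operator $I-qN_\rho$ is positive definite on odd functions, with inverse $\sum_\nu q^\nu N_{\rho^\nu}$. The Cauchy–Schwarz inequality and (6) give

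$$\Big(\sum_a\pi_a\mathbb E|y_a|\Big)^2=\langle y,s\rangle^2\le\langle y,(I-qN_\rho)y\rangle\,\langle s,(I-qN_\rho)^{-1}s\rangle\le\psi_\tau(\rho,q)+o(1).\tag{7}$$

This proves the first assertion.

If $\tau\ge\tau^*$, then $\kappa$ is admissible and $\Psi(\tau)=1$. If $\tau<\tau^*$, then $\psi_\tau(\rho^*,\cdot)$ has derivative $\tau-\tau^*<0$ at $q=0$, so $\Psi(\tau)<1$. Finally, the unit mass at $l=1$ is always admissible, which gives $\Psi\ge2/\pi$. Letting $\tau\downarrow0$ and then $q\uparrow1/\rho$ in $\psi_\tau(\rho,q)$ yields the limit $2/\pi$. □

*Remark 3.1* The gap closes quickly. For $\theta=\tau/\tau^*\le1$, the mixture of $\kappa$ and the unit mass at $l=1$ with weights $\theta$ and $1-\theta$ is admissible. Therefore

$$\sqrt{\Psi(\tau)}\ge\sqrt{\kappa_1\big(1-\theta(1-\kappa_1)\big)}+\sqrt\theta\,(1-\kappa_1).$$

The worst-case overestimate is about 25.3% as $\tau\downarrow0$, below 6.5% at $\tau=0.05$, and below 2.5% at $\tau=0.1$.

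*Remark 3.2* Exactness is stable under small imbalances. Suppose that $m=1$, that $x^\circ>0$, and that all critical ratios $u_i/h_i$ lie within $\gamma$ of $1/2$. The two-point distribution of product $i$ at $x^\circ$ has probabilities $o_i/h_i$ and $u_i/h_i$. Generate it by thresholding $z_i$, where $z\sim\mathcal N(0,\hat R_1)$. Compared with thresholding at zero, this changes the mixed moments of the signs by at most $4\gamma$. Centering and rescaling each add at most $4\gamma^2$. By Lemma 2.1, Scarf's orders are optimal in (1) whenever $\tau\ge\tau^*+4\gamma+8\gamma^2$.

## 4 Complexity analysis

We now show that problem (1) becomes NP-hard at the same tolerances at which the decision rules cease to be exact.

**Theorem 4.1** *Consider balanced instances with one mode and tolerance $\tau$.*

*(i) If $\tau\ge\tau^*$, then $W^*=U^*=\sum_io_i\sigma_{1i}$.*

*(ii) If $\tau<\tau^*$, there is $c=c(\tau)>0$ such that it is NP-hard to distinguish $W^*=U^*$ from $W^*\le(1-c)U^*$.*

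The difficulty in (ii) is that no single bound may come closer than $\tau$ to its nominal value. We overcome it by forcing two blocks to agree through many bounds of this kind.

Fix $\tau<\tau^*$. Choose an open interval $\mathcal I\subset(0,1)$ containing $\rho^*$ and an integer $T\ge3$ such that

$$\rho\cos(\pi/T)-S(\rho)\ge\tau\qquad\forall\rho\in\mathcal I.\tag{8}$$

For each pair of cells with $|d_a^\top d_b|\in\mathcal I$, fix a rational number $\ell_{ab}$ with $0\le S(|d_a^\top d_b|)-\ell_{ab}\le1/k$. Call two blocks $y,y'$ *linked* if

$$\operatorname{sgn}(d_a^\top d_b)\,\mathbb Ey_ay'_b\ge\ell_{ab}\qquad\text{whenever }|d_a^\top d_b|\in\mathcal I.$$

The *deficit* of a block is $D(y)=\sum_a\pi_a(1-\mathbb E|y_a|)$. Its sign vector $s$ satisfies $\|y-s\|^2=2D(y)$.

The following lemma is a weak form of stability in Borell's inequality. Mossel and Neeman [14] prove much stronger statements, but an interval of values of $\rho$ permits a short direct argument.

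**Lemma 4.1** *Let $\varepsilon>0$. For all sufficiently large $k$, any two linked blocks with deficits at most $1/k$ satisfy $\|y-y'\|\le\varepsilon$.*

*Proof* Consider any sequence of such pairs with $k\to\infty$, and let $s,s'$ be their sign vectors. It suffices to show that $\langle s,s'\rangle\to1$ along a subsequence.

For $\rho\in\mathcal I$, the linking constraints and (5) give $\liminf\langle y,N_\rho y'\rangle\ge S(\rho)$. Here we use that the unconstrained pairs have correlation at least $-1$ and vanishing total probability. As the deficits tend to zero, the same bound holds for $s,s'$. Together with (6), this gives

$$\sum_l\beta_l\rho^l=\langle s,N_\rho s'\rangle\to S(\rho)\qquad\forall\rho\in\mathcal I,$$

where $\beta_l$ is the inner product of the Hermite components of degree $l$ of $s$ and $s'$.

By the Cauchy–Schwarz inequality, $\sum_l|\beta_l|\le1$. Pass to a subsequence along which every $\beta_l$ converges. The limits are the coefficients of a power series that agrees with $S$ on $\mathcal I$, so $\beta_l\to\kappa_l$. For every fixed $L$,

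$$\langle s,s'\rangle=\sum_l\beta_l\ge\sum_{l\le L}\beta_l-\Big(1-\sum_{l\le L}|\beta_l|\Big)\to2\sum_{l\le L}\kappa_l-1.$$

The claim follows because $\sum_l\kappa_l=1$. □

*Proof of Theorem 4.1* Part (i) follows from Theorem 3.2 and (3).

For (ii) we use a theorem of Petrank [20]. There is $\gamma>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. Set $\varepsilon=\gamma/(20(T+2))$, and fix $k\ge2/\varepsilon^2$ for which Lemma 4.1 applies. The cells and the numbers $\ell_{ab}$ are now constants.

*Construction.* Let $(V,E)$ be a graph without isolated vertices. The *terminals* are a symbol 0 and the pairs $(v,i)$ with $v\in V$ and $i\in\{1,2,3\}$. The *test pairs* are

$$\{0,(v,i)\},\qquad\{(v,i),(v,i')\}\ \text{ for }i\ne i',\qquad\{(v,i),(w,i)\}\ \text{ for }vw\in E.$$

Introduce a block of products $y_A$ for each terminal $A$. For each test pair $(A,B)$, ordered arbitrarily, introduce $T$ further blocks $y^1,\dots,y^T$, and put $y^0=y_A$. Require $y^{t-1}$ and $y^t$ to be linked for $t=1,\dots,T$, and require

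$$\mathbb E\,y_{A,a}\,y_{B,a}\ge-\tfrac13,\qquad\mathbb E\,y^T_a\,y_{B,a}\le-\tfrac13\qquad\text{for all cells }a.\tag{9}$$

An edge $vw$ *uses* the seven terminals $0,(v,i),(w,i)$ and the chains of the 15 test pairs among them. This makes $M=7+15T$ blocks. Fix rational numbers $\pi_a'\in[\pi_a,2\pi_a]$. The weight $\omega$ of entry $a$ of a block is $\pi_a'$ times the fraction of edges that use the block. The instance has polynomial size, and $U^*\le2M$.

*Tolerance.* Let $e_t=(\cos(\pi t/T),\sin(\pi t/T))$. Assign the unit vector $d_a\otimes e_t$ to entry $a$ of $y^t$, and $d_a\otimes e_0$ to entry $a$ of every terminal block. Take the Gram matrix of these vectors as $\hat R_1$. Entries of consecutive blocks have nominal correlation $d_a^\top d_b\cos(\pi/T)$, so by (8) the linking constraints have slack at least $\tau$. The two nominal correlations in (9) are $+1$ and $-1$, so these constraints have slack at least $2/3$.

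*Colorable graphs.* Permute the colors of a proper coloring at random. Let $\zeta_0=1$, and let $\zeta_{(v,i)}$ equal $1$ if $v$ has color $i$ and $-1$ otherwise. Then $\mathbb E\zeta_A\zeta_B=-1/3$ for every test pair. With an independent standard Gaussian vector $g$, set

$$y_{A,a}=\zeta_A\operatorname{sgn}(d_a^\top g),$$

and let all blocks of a chain equal its first block. Consecutive blocks have correlations $S(d_a^\top d_b)$, so they are linked, and (9) holds with equality. All entries are $\pm1$, whence $W^*=U^*$.

*Decoding.* Suppose that $W^*>U^*-\gamma/(2k)$. Under some feasible distribution, the total deficit of the blocks used by a random edge then has mean less than $\gamma/(2k)$. Hence less than a fraction $\gamma/2$ of the edges use a block with deficit above $1/k$. Call the other edges *good*.

For a test pair of a good edge, Lemma 4.1 gives $\|y_A-y^T\|\le T\varepsilon$. By (9), $|\langle y_A,y_B\rangle+\frac13|\le T\varepsilon$. Passing to the sign vectors, we obtain

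$$\big|\langle s_A,s_B\rangle+\tfrac13\big|\le(T+2)\varepsilon=:\varepsilon'.$$

Draw the demands and, independently, a cell $a$ with probability $\pi_a$. Say that $v$ *claims* color $i$ if $s_{(v,i),a}=s_{0,a}$. At an endpoint of a good edge, each claim has probability at least $\frac13-\frac{\varepsilon'}2$. Two claims $A,B$ that form a test pair of that edge occur together with probability

$$\tfrac14\big(1+\langle s_0,s_A\rangle+\langle s_0,s_B\rangle+\langle s_A,s_B\rangle\big)\le\tfrac34\varepsilon'.$$

By inclusion–exclusion, an endpoint claims no color with probability at most $\frac{15}4\varepsilon'$.

Give each vertex a color that it claims, or any color if it claims none. A good edge is monochromatic with probability at most $(\frac{15}2+\frac94)\varepsilon'<\gamma/2$. Some coloring therefore leaves less than a fraction $\gamma$ of all edges monochromatic. This proves (ii) with $c=\gamma/(4Mk)$. □

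With two modes or unequal costs, the two-point distributions in Lemma 2.1 can be strongly skewed. A small correlation may then be the largest one possible, and a weak bound can act as a logical constraint.

**Theorem 4.2** *Fix $\tau<1$. Among instances with tolerance $\tau$, it is NP-hard to decide whether $W^*=U^*$ in each of the following classes:*

*(a) instances with one mode and arbitrary costs;*

*(b) balanced instances with two equiprobable modes.*

*Unless $\mathrm P=\mathrm{NP}$, in neither class can $W^*$ be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For $\tau=1$, every instance satisfies $W^*=U^*$.*

*Proof* The last assertion follows from Theorem 3.1.

Give product $i$ an integer parameter $t_i\ge1$, unit variance in every mode, and mean 0 in mode 1. In case (a), set $o_i=1$ and $u_i=t_i^2$. In case (b), set $o_i=u_i=1$, and let mode 2 have means $t_i-1/t_i$ and no correlation bounds. In both cases $x_i^\circ=(t_i-1/t_i)/2$ and $r_{ji}(x^\circ)=(t_i+1/t_i)/2$.

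By Lemma 2.1, $W^*=U^*$ if and only if the bounds of mode 1 can be met by demands of the following form: $\xi_i$ equals $t_i$ on an event $\mathcal E_i$ of probability $1/(1+t_i^2)$, and $-1/t_i$ elsewhere. For such demands, $\mathbb E\xi_i\xi_{i'}=\mathbb E(\xi_{i'}\mid\mathcal E_i)/t_i$. Up to null sets, therefore,

$$\mathbb E\xi_i\xi_{i'}\ge\frac{t_{i'}}{t_i}\iff\mathcal E_i\subseteq\mathcal E_{i'},\qquad\mathbb E\xi_i\xi_{i'}\le-\frac1{t_it_{i'}}\iff\mathcal E_i\cap\mathcal E_{i'}=\emptyset.\tag{10}$$

A graph has fractional chromatic number $\chi_f\le\chi$ if and only if its vertices can be assigned events of probability $1/\chi$ that are disjoint for adjacent vertices. Approximating $\chi_f$ within a factor of 2 is NP-hard [13]. Hence it is NP-hard to decide whether $\chi_f\le\chi$ for a given graph $(V,E)$ and a given integer $\chi\le|V|$.

Choose integers $T\ge3$ and $K\ge2$ with $\cos(\pi/T)-1/K\ge\tau$, and let $t=K^T|V|$. Add a clique of $1+t^2-\chi$ new vertices, each adjacent to all of $V$. The enlarged graph has $\chi_f\le1+t^2$ if and only if the original graph has $\chi_f\le\chi$.

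Introduce a product with parameter $t$ for each vertex of the enlarged graph. For each edge $vw$, oriented arbitrarily, introduce a chain that starts at $v$ and continues through $T$ new products with parameters $t/K,\dots,t/K^T$. Require consecutive products of the chain to have correlation at least $1/K$. Require its last product and $w$ to have correlation at most $-K^T/t^2$.

Assign the planar vector $e_0$ to every vertex and $e_1,\dots,e_T$ to the new products of each chain, with $e_\nu=(\cos(\pi\nu/T),\sin(\pi\nu/T))$. The constrained pairs then have nominal correlations $\cos(\pi/T)$ and $-1$. Since $K^T/t^2\le1/K\le1-\tau$, the instance has tolerance $\tau$.

By (10), the bounds say that the events increase along each chain and that the last one avoids $\mathcal E_w$. This forces $\mathcal E_v\cap\mathcal E_w=\emptyset$. Conversely, if these two events are disjoint, such a chain exists on an atomless probability space, because all prescribed probabilities are at most $1/2$. Thus $W^*=U^*$ if and only if the enlarged graph has $\chi_f\le1+t^2$.

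It remains to bound the gap when $W^*<U^*$. Over all distributions on $\prod_i\{t_i,-1/t_i\}$, minimize the largest violation of the moment constraints of mode 1. This linear program has polynomially many constraints apart from nonnegativity, and its coefficients have polynomial length. Its value is positive, so by Cramer's rule it is at least $2^{-\mathrm{poly}}$, where $\mathrm{poly}$ is a polynomial in the input length. By (2) and the Cauchy–Schwarz inequality, $U(x^\circ)-W(x^\circ)$ has a lower bound of the same form, and hence so does $U^*-W^*$. Since $U^*$ is an explicit rational number, the statement about accuracy follows. □

Theorem 4.1 gives only a small inapproximability factor. Under the unique games conjecture, the factor in Theorem 3.2 is the correct one.

**Theorem 4.3** *Assume the unique games conjecture, and fix $\tau\in(0,\tau^*)$. For balanced instances with one mode and tolerance $\tau$, it is NP-hard to approximate $W^*$ within any constant factor smaller than $\Psi(\tau)^{-1/2}$.*

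## 5 Appendix: Reduction from unique games

A unique game consists of a loopless multigraph, a set of $L$ labels, and a bijection between the labels at the two ends of each edge. Its value is the largest fraction of edges whose bijections are respected by a labeling of the vertices. The conjecture of Khot [9], in the unweighted form of [11], states that for all $\eta,\delta>0$ there is $L$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\delta$.

We adapt the test of Khot et al. [10]. Two additions are needed. The demands are real-valued, which we handle as in (7). Moreover, every correlation bound must hold, even near the edges that a good labeling violates. For this we first bound the degree.

**Lemma 5.1** *For every $\delta>0$ there is $\Delta\ge2$, independent of $L$, with the following property. A unique game of value $\vartheta$ can be transformed in polynomial time into a $\Delta$-regular game with value in $[\vartheta,\vartheta+2\delta]$.*

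*Proof* We use the zig-zag product [22]. The new vertices are the half-edges. On the half-edges at each old vertex, place a regular expander whose nontrivial normalized eigenvalues have modulus at most $\delta$. Its degree $\Delta_0$ can be chosen to depend only on $\delta$. A new edge consists of an expander step, an old edge and another expander step, and it carries the bijection of the old edge. The new degree is $\Delta_0^2$, and copying a labeling preserves its value.

Encode a new labeling by the function $f$ that maps each half-edge to the unit vector of its label. Its value is $\langle Xf,YXf\rangle$, where $X$ averages over an expander step and the isometry $Y$ crosses the old edge and relabels. Let $J$ average over the half-edges at an old vertex. Then $\|Xf-Jf\|\le\delta$. Moreover, $\langle Jf,YJf\rangle\le\vartheta$, because this is the expected value of a random labeling of the old game. The claim follows. □

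*Proof of Theorem 4.3* Fix a rational $\rho\in(0,1)$, a number $q\in[0,1/\rho)$, and a rational $\varepsilon\in(0,\rho/2)$. We choose $\delta$ in the soundness analysis, depending only on these numbers. Let $\Delta$ be given by Lemma 5.1. Choose $T\ge2$ with $1-\cos(\pi/T)\le\tau$, and set $\eta=\varepsilon^2\Delta^{-T-3}$. We start from a $\Delta$-regular game with value at least $1-\eta$ or at most $3\delta$.

*Construction.* Replace each label by $Q$ copies, with the bijections preserving the copy index. This does not change the value. Introduce a product for each vertex $w$ and each antipodal pair in $\{\pm1\}^{LQ}$, with equal weights summing to $U^*=1$. A demand vector is then a family $y=(y_w)$ of odd functions on the cube. Inner products now average over vertices, cube points and the randomness of $y$.

Let $(Py)_v$ be the average of the functions at the neighbors of $v$, relabeled along the edges. Let $N_\rho$ now denote the noise operator on the cube. The operator $P$ is a self-adjoint contraction that commutes with $N_\rho$. Put $Z=PN_\rho P$. On odd functions,

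$$0\preceq Z\preceq\rho I,\qquad Z^\nu\preceq PN_{\rho^\nu}P\quad(\nu\ge1).\tag{11}$$

A *test* consists of a random vertex $v$, two independent random edges $vw$ and $vw'$, and two $\rho$-correlated strings at $v$. Let $z,z'$ be these strings relabeled at $w,w'$. Then $\langle y,Zy\rangle$ is the average of $\mathbb E\,y_w(z)y_{w'}(z')$ over all tests. If $y$ has correlation matrix $R$, we denote this signed entry of $R$ by $R[\mathsf t]$, where $\mathsf t$ is the test.

Call a test *typical* if, for each original label, the two strings at $v$ have average product at least $\rho-\varepsilon$ over its $Q$ copies. Choose $Q$ so that atypical tests have probability at most $\varepsilon^2$.

By semidefinite programming, find a rational correlation matrix $\hat R$ that minimizes the average of $(\rho-\varepsilon-\hat R[\mathsf t])^+$ to within $\varepsilon^2$. If this average exceeds $7\varepsilon^2$, reject the game. Otherwise, call a test *active* if it is typical and $\hat R[\mathsf t]\ge\rho-2\varepsilon$. By Markov's inequality, inactive tests have probability at most $8\varepsilon$.

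Fix a rational $\ell\in[\rho-\tau-3\varepsilon,\rho-\tau-2\varepsilon]$, and require $R[\mathsf t]\ge\ell$ for every active test. An active test that involves only one product has $R[\mathsf t]=1$ and needs no bound. The instance has tolerance $\tau$ around $\hat R$.

*Completeness.* Take a labeling of value at least $1-\eta$. Draw a copy index and a global sign uniformly at random. Let $\zeta_w(z)$ be this sign times the coordinate of $z$ at the chosen copy of the label of $w$. A typical test whose two edges are satisfied has correlation at least $\rho-\varepsilon$ under $\zeta$. The minimum of the semidefinite program is thus at most $2(\varepsilon^2+2\eta)\le6\varepsilon^2$, and the game is not rejected.

Let $\mathcal B$ be the set of vertices within distance 1 of an endpoint of a violated edge. With an independent $g\sim\mathcal N(0,\hat R)$, define

$$\theta_w=\frac\pi2\Big(1-\frac{\operatorname{dist}(w,\mathcal B)}T\Big)^+,\qquad y_w=\cos\theta_w\,\zeta_w+\sin\theta_w\,g_w.$$

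These demands are standardized. If an active test contains a violated edge, then $w,w'\in\mathcal B$, and its correlation is $\hat R[\mathsf t]\ge\ell$. Any other active test has correlation at least

$$(\rho-2\varepsilon)\cos(\theta_w-\theta_{w'})\ge(\rho-2\varepsilon)\cos(\pi/T)\ge\ell.$$

Thus $y$ is feasible. At most a fraction $\eta\Delta^{T+3}\le\varepsilon$ of the vertices have $\theta_w>0$, so $W^*\ge1-\varepsilon$.

*Soundness.* The Majority is Stablest theorem [15] states the following. For $r\in(0,1)$ and $\varepsilon_1>0$, there are $D$ and $\iota>0$ such that any mean-zero function $f$ from a cube to $[-1,1]$ with $\langle f,N_rf\rangle>S(r)+\varepsilon_1/2$ has a coordinate whose influence in degrees at most $D$ is at least $\iota$.

As in [10], it follows that if the game has value at most $3\delta$ and $\delta$ is small enough, then every family $s$ of odd sign functions satisfies

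$$\langle Ps,N_rPs\rangle\le S(r)+\varepsilon_1.\tag{12}$$

Indeed, otherwise $(Ps)_v$ has such a coordinate for at least a fraction $\varepsilon_1/2$ of the vertices $v$. By convexity of influences, at least a fraction $\iota/2$ of the edges $vw$ at such a vertex map it to a coordinate of low-degree influence at least $\iota/2$ in $s_w$. Each $s_w$ has at most $2D/\iota$ such coordinates. Let every vertex $v$ choose with equal probability between an influential coordinate of $(Ps)_v$ and a random one from the list of $s_v$, using an arbitrary label when there is none. In expectation this satisfies at least a fraction $\varepsilon_1\iota^2/(32D)$ of the edges, which is impossible for small $\delta$.

Choose $\nu_0$ with $\sum_{\nu>\nu_0}(q\rho)^\nu\le\varepsilon/2$. Then choose $\varepsilon_1$ with $\varepsilon_1\sum_{\nu\le\nu_0}q^\nu\le\varepsilon/2$, and choose $\delta$ so that (12) holds for $r=\rho,\dots,\rho^{\nu_0}$. By (11),

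$$\langle s,(I-qZ)^{-1}s\rangle\le\sum_{\nu\ge0}q^\nu S(\rho^\nu)+\varepsilon.$$

Every feasible $y$ satisfies $\langle y,Zy\rangle\ge\ell-16\varepsilon\ge\rho-\tau-19\varepsilon$. The argument of (7), with $Z$ in place of $N_\rho$, now gives $(W^*)^2\le\psi_\tau(\rho,q)+O(\varepsilon)$, where the implied constant depends only on $\rho$ and $q$. The theorem follows by choosing $\psi_\tau(\rho,q)$ close to $\Psi(\tau)$ and then $\varepsilon$ small. □
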